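# Exact Discount Threshold for Regression-Based Q-Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convergence of tabular Q-learning and its smooth variants can be proved with a $p$-norm Lyapunov function, provided that $p$ is large. With function approximation, the iterates are fitted by least squares, and they can diverge even when the function class contains the optimal Q-function. This paper determines when that failure can be repaired. We consider all learners that interact freely with the environment and access $M$ candidate Q-functions, one of which is correct, through a regression routine. With $m$ actions and discount factor $\gamma$, least squares permits learning at a cost polynomial in $\ln M$ if and only if $m\gamma^2\le 1$. Above this threshold, every learner needs $M^{\Omega(1)}$ samples or calls to reach a fixed constant accuracy. More generally, for each even $p$, regression with polynomial losses of degree $p$ suffices if and only if $m\gamma^p\le1$. The same thresholds hold for the mellowmax and log-sum-exp operators at low temperature.

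**Index Terms**—Reinforcement learning, Q-learning, function approximation, realizability, oracle complexity

## I. INTRODUCTION

Tabular Q-learning [1] is well understood, in part through the ordinary differential equation (ODE) method [2]. Lee [3] treated the max, mellowmax [4] and log-sum-exp (LSE) operators together by using a weighted $p$-norm as a Lyapunov function. The exponent in that analysis grows without bound as the discount factor $\gamma$ approaches one. This is harmless for a table, where $p$ appears only in the proof. With function approximation, the fitting procedure has its own geometry, which is usually quadratic. The iterates may then diverge [5], [6] or have spurious equilibria [7], even if the optimal Q-function is represented exactly.

Fitted Q-iteration [8], deep Q-learning [9] and their many refinements share one design: they collect data, form targets, and pass them to a regression routine. Their guarantees typically require Bellman completeness, meaning that the function class is closed under the Bellman operator [10]. One would prefer to assume only *realizability*, meaning that the class contains the optimal Q-function. For contextual bandits ($\gamma=0$), realizability and least squares are enough [11], [12]. We ask whether, for a fixed $\gamma>0$, some choice of targets, weights, smoothing and exploration makes them enough.

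The answer is yes exactly when $m\gamma^2\le1$, where $m$ is the number of actions. With two actions, a suitable algorithm exists at $\gamma=0.70$ and none exists at $\gamma=0.71$. Beyond the threshold, efficiency is restored by polynomial losses of higher degree, and the least degree that works is

$$2\left\lceil \frac{\ln m}{2\ln(1/\gamma)}\right\rceil-1. \tag{1}$$

A growing exponent, as in [3], is therefore a requirement on the algorithm itself.

Quadratic stability conditions that hold when $m\gamma^2<1$ are known for linear Q-learning [13], [14], and a similar condition appears in model selection [15]. They are sufficient conditions for particular methods. For larger $\gamma$, the tournament of [16] needs only realizability and data coverage, but it compares all pairs of candidates. The regression-based method of [17] converges globally if the class also approximates the solutions along a path of temperatures.

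Earlier impossibility results are of a different kind. Those in [18], [19] are statistical and concern offline data. The result in [20] concerns one algorithm. Closest to ours are the computational lower bounds for linear classes [21] and the separations between regression and reinforcement learning in [22], [23], in which the horizon grows with the instance. Here the discount factor, the number of actions and the accuracy are all fixed, and $O(\ln M)$ random episodes contain enough information to solve the problem.

Several tools are borrowed. Error propagation in $p$-norms goes back to [24]. Our fitting step is the boosting procedure of multicalibration [25], [26], and calibration of Bellman targets was studied in [27]. The lower bound combines combination locks [28] with moment matching, which is familiar from statistical-query lower bounds [29]. Lemma 2 is in the spirit of [30] and uses a conditioning argument from [31].

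The contributions are the following.

1. For even $p$ with $m\gamma^p>1$, we prove an unconditional lower bound, exponential in $\ln M$, for all interactive learners that use losses of degree at most $p$ (Theorem 2). This is the main result.
2. For $m\gamma^p\le1$, we give an algorithm whose number of regression calls depends on neither the class nor the state space (Theorem 1). It covers the boundary case, where the $p$-norm contraction is lost.
3. Together these give the exact threshold for every degree, for Q-learning and for its low-temperature smooth variants (Corollary 1).

## II. PRELIMINARIES

### A. Notation

We write $x^+=\max\{x,0\}$, $e_n$ for the $n$-th basis vector, $\mathbf 1$ for the all-ones vector, and $\mathrm{KL}$ for relative entropy. We set $I=[-1/2,1/2]$, and $\mathrm{clip}$ denotes pointwise projection onto $I$.

### B. Markov decision problem

A Markov decision problem (MDP) has a finite state space $\mathcal S$, actions $\mathcal A=\{1,\dots,m\}$ with $m\ge2$, a transition kernel, an initial distribution $\nu$, and a discount factor $\gamma\in(0,1)$. Rewards are normalized so that

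$$|r(s,a,s')|\le R:=(1-\gamma)/2.$$

The expected discounted return from $\nu$ of a possibly history-dependent policy $\pi$ is $J(\pi)$, and its maximum is $J^*$.

The backup operator $h$ is one of

$$h_{\max}(x)=\max_a x_a,\qquad h^\lambda_{\rm mm}(x)=\frac1\lambda\ln\Big(\frac1m\sum_a e^{\lambda x_a}\Big),\quad\lambda>0.$$

Both are non-expansive in $\|\cdot\|_\infty$ [4] and satisfy $h(x\mathbf 1)=x$. Hence the equation

$$Q(s,a)=\mathbb E\big[r(s,a,s')+\gamma h(Q(s',\cdot))\mid s,a\big]$$

has a unique solution $Q^*$, and it takes values in $I$. The LSE operator equals $h^\lambda_{\rm mm}+(\ln m)/\lambda$. Its fixed point differs from the mellowmax one by a known constant, so it needs no separate treatment.

### C. Regression-based learners

An *instance* is an MDP together with a list $\mathcal F=(f_1,\dots,f_M)$ of functions $\mathcal S\times\mathcal A\to I$, where $M\ge2$ and $Q^*\in\mathcal F$.

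**Definition 1.** A *degree-$d$ learner* is a randomized adaptive procedure that knows $\mathcal S,m,\gamma,h,M$ and may perform the following operations.

1. *Reset:* begin a new episode and observe a state drawn from $\nu$.
2. *Step:* choose an action at the current state, and observe the reward and the next state.
3. *Look-up:* choose $k$ and receive $f_k$.
4. *Regression:* choose any finite list of already observed states $s_i$, arbitrary actions $a_i$, and real polynomials $\ell_i$ of degree at most $d$. Receive the least index $k$ that minimizes $\sum_i\ell_i(f_k(s_i,a_i))$, together with $f_k$.

Its *cost* is the maximum number of operations it performs. All other computation is free. A *least-squares learner* uses only losses $\ell_i(x)=w_i(x-y_i)^2$ with $w_i\ge0$.

The learner outputs a function $\hat Q$ and, when $h=h_{\max}$, a policy $\hat\pi$. Its *value error* is $\mathbb E\|\hat Q(s_0,\cdot)-Q^*(s_0,\cdot)\|_\infty$ for a fresh $s_0\sim\nu$. Its *policy error* is $J^*-\mathbb E J(\hat\pi)$.

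**Remark 1.** Targets, weights and actions may depend on everything seen so far. Least-squares learners therefore include fitted Q-iteration and fitted policy iteration with delayed, double, smoothed or multi-step targets, importance weights, ensembles and adaptive exploration. Smooth convex minimization over the convex hull of $\mathcal F$, including projection, can be carried out to accuracy $\delta$ with $O(1/\delta)$ calls of degree one by the Frank–Wolfe method [32].

### D. Basic lemmas

The first lemma is a standard strengthening of convexity.

**Lemma 1.** *For $p\ge2$ and $x,y\ge0$,*

$$p\,x^{p-1}(x-y)\ge x^p-y^p+|x-y|^p.$$

*Proof.* We have $y^p-x^p-px^{p-1}(y-x)=p\int_x^y(t^{p-1}-x^{p-1})\,dt$. Since $|t^{p-1}-x^{p-1}|\ge|t-x|^{p-1}$ for $t,x\ge0$, the right side is at least $|x-y|^p$. $\square$

The second lemma states that a rare deviation of a sum stays rare under any product measure that preserves the means of the summands.

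**Lemma 2.** *Let $\mathsf P=\bigotimes_l\mathsf P_l$ and $\mathsf P'=\bigotimes_l\mathsf P'_l$ be distributions on a finite product of finite sets $\Omega_l$. Suppose that each $\mathsf P_l$ gives every point mass at least $\alpha\in(0,1]$, and that $g_l:\Omega_l\to\mathbb R$ has the same mean under $\mathsf P_l$ and $\mathsf P'_l$. If $H$ is the event that $\sum_l g_l$ lies in a given open or closed half-line, then*

$$\mathsf P'(H)\le2\,\mathsf P(H)^{\alpha^4/160}.$$

*Proof.* We may assume that the half-line is unbounded above and that $\mathsf P'(H)=e^{-t}>0$. Let $\Gamma=\mathsf P'(\cdot\mid H)$ have marginals $\Gamma_l$, and put $d_l=\|\Gamma_l-\mathsf P'_l\|_1$. Since $\mathsf P'$ is a product, Pinsker's inequality gives

$$\sum_l d_l^2\le2\sum_l\mathrm{KL}(\Gamma_l\|\mathsf P'_l)\le2\,\mathrm{KL}(\Gamma\|\mathsf P')=2t.$$

Define $\Pi=\bigotimes_l\Pi_l$ as follows.

- If $d_l\le\alpha/2$, let $\Pi_l=\mathsf P_l+\Gamma_l-\mathsf P'_l$. This distribution has atoms of mass at least $\alpha/2$ and gives $g_l$ the same mean as $\Gamma_l$ does. The $\chi^2$ bound gives $\mathrm{KL}(\Pi_l\|\mathsf P_l)\le d_l^2/\alpha$.
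- Otherwise, let $\Pi_l$ be the point mass at a maximizer of $g_l$. Then $\mathrm{KL}(\Pi_l\|\mathsf P_l)\le1/\alpha\le4d_l^2/\alpha^3$.

Thus $\mathrm{KL}(\Pi\|\mathsf P)\le8t/\alpha^3$. The $\Pi$-mean of $\sum_lg_l$ is at least its $\Gamma$-mean, so it lies in the half-line.

Under $\Pi$, let $X_l=g_l-\mathbb Eg_l$ and $X=\sum_lX_l$. Almost surely $X_l^2\le(2/\alpha)\mathbb EX_l^2$, and hence $\mathbb EX^4\le(5/\alpha)(\mathbb EX^2)^2$. If $X$ is not almost surely zero, the Cauchy–Schwarz and Hölder inequalities give

$$\Pi(X\ge0)\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac\alpha{20}.$$

So $\Pi(H)\ge\alpha/20$ in all cases. By data processing,

$$\frac{8t}{\alpha^3}\ge\mathrm{KL}(\Pi\|\mathsf P)\ge\frac{\alpha}{20}\ln\frac1{\mathsf P(H)}-\ln2,$$

and the claim follows by rearranging. $\square$

## III. CONVERGENCE OF FITTED Q-LEARNING WHEN $m\gamma^p\le1$

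From now on, $p\ge2$ is an even integer. Algorithm 1 is fitted Q-iteration with a modified fitting step. It adjusts the fit $q$ until the residual has almost no positive correlation with $(f-q)^{p-1}$ for any $f\in\mathcal F$. For $f=Q^*$, this test function is proportional to the gradient of the $p$-norm Lyapunov function.

---

**Algorithm 1** Fitted Q-learning of degree $p-1$

Parameters: an even integer $T$, a batch size $n$, and $\delta=1/(4pT^2)$.

Set $q_T=0$. For $t=T-1,\dots,0$, set $q=0$, repeat steps 1–4 at most $\delta^{-2}$ times, and then set $q_t=q$.

1. Run $n$ new episodes with uniformly random actions, and record their time-$t$ transitions $(s_i,a_i,r_i,s_i')$.
2. Set $z_i=(s_i,a_i)$ and $y_i=r_i+\gamma h(q_{t+1}(s'_i,\cdot))$.
3. Find $f\in\mathcal F$ that maximizes, to within $\delta$,
$$\hat G(f)=\frac1n\sum_{i}(f(z_i)-q(z_i))^{p-1}(y_i-q(z_i)).$$
4. If $\hat G(f)\le2\delta$, stop repeating. Otherwise set $q\leftarrow\mathrm{clip}\big(q+\delta(f-q)^{p-1}\big)$.

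Output $\hat Q=q_0$ and a policy $\hat\pi$ that is greedy for $q_t$ at each time $t<T$.

---

Step 3 is one regression call of degree $p-1$. When $p=2$, one can instead use unweighted least squares with labels $(y_i-q(z_i))/\delta$. That call maximizes $\hat G(f)-\frac{\delta}{2n}\sum_if(z_i)^2$, so it maximizes $\hat G$ to within $\delta$.

In the next two lemmas, expectations refer to a fresh trajectory $(s_t,a_t,r_t)$ with uniform actions, and the fitted functions are held fixed. We write $z_t=(s_t,a_t)$ and $y_t=r_t+\gamma h(q_{t+1}(s_{t+1},\cdot))\in I$.

**Lemma 3.** *With probability at least $1-2MT\delta^{-2}e^{-n\delta^2/2}$, all $t<T$ and $f\in\mathcal F$ satisfy*

$$\mathbb E\big[(f(z_t)-q_t(z_t))^{p-1}(y_t-q_t(z_t))\big]\le4\delta. \tag{2}$$

*Proof.* Let $G(f)$ be the mean of $\hat G(f)$ given the earlier rounds. The summands lie in $[-1,1]$. By Hoeffding's inequality and a union bound, with the stated probability we have $|\hat G(f)-G(f)|\le\delta$ for all $f$ in all rounds.

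On this event, each update has $G(f)>\delta$. It therefore lowers $\mathbb E(y_t-q(z_t))^2$ by at least $2\delta G(f)-\delta^2>\delta^2$, since clipping only moves $q$ closer to $y_t$. This quantity starts at no more than $1/4$, so the repetition ends through the test in step 4. At that point $\max_f\hat G(f)\le3\delta$, which gives (2). $\square$

Define

$$X_t=|Q^*(z_t)-q_t(z_t)|,\quad Y_t=\|Q^*(s_t,\cdot)-q_t(s_t,\cdot)\|_\infty,\quad U_t=\mathbb EX_t^p.$$

Both $X_t$ and $Y_t$ lie in $[0,1]$. Because $a_t$ is uniform,

$$\mathbb EY_t^k\le m\,\mathbb EX_t^k\qquad\text{for all }k>0. \tag{3}$$

**Lemma 4.** *If $m\gamma^p\le1$ and (2) holds, then*

$$U_t^{1/p}\le\zeta:=\frac{13\,T^{-1/(2p)}}{1-\gamma}\qquad\text{for all }t\le T/2.$$

*Proof.* Take $f=Q^*$ in (2). The Bellman equation and the non-expansiveness of $h$ give $\mathbb E[X_t^{p-1}(X_t-\gamma Y_{t+1})]\le4\delta$. Put $\Delta_t=\mathbb E|X_t-\gamma Y_{t+1}|^p$. By Lemma 1, (3) and $m\gamma^p\le1$,

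$$U_t-U_{t+1}+\Delta_t\le T^{-2}.$$

Consequently,

$$\sum_{t<T}\Delta_t\le2,\qquad U_t\le U_{t'}+1/T\quad(t\le t'\le T). \tag{4}$$

We now pass to the $2p$-norm, in which there is a strict contraction. Let $N_t=(\mathbb EX_t^{2p})^{1/(2p)}$. Since $|X_t-\gamma Y_{t+1}|\le1$ and $\gamma m^{1/(2p)}\le\sqrt\gamma$, Minkowski's inequality and (3) yield

$$N_t\le\Delta_t^{1/(2p)}+\sqrt\gamma\,N_{t+1}.$$

Summing over $t$ and using concavity,

$$(1-\sqrt\gamma)\sum_{t<T}N_t\le T(2/T)^{1/(2p)}+1\le3T^{1-1/(2p)}.$$

As $1-\sqrt\gamma\ge(1-\gamma)/2$, some $t'\in[T/2,T)$ has $N_{t'}\le12\,T^{-1/(2p)}/(1-\gamma)$. For $t\le T/2$, (4) then gives $U_t^{1/p}\le N_{t'}+T^{-1/p}\le\zeta$. $\square$

**Theorem 1.** *Suppose that $m\gamma^p\le1$, and let $\epsilon\in(0,1)$. For suitable $T$ and $n$, Algorithm 1 has value error at most $\epsilon$ on every instance. When $h=h_{\max}$, it also has policy error at most $\epsilon$. It makes $\mathrm{poly}(1/\epsilon)$ regression calls of degree $p-1$ and has cost $\mathrm{poly}(1/\epsilon)\ln M$, where the polynomials depend only on $m,\gamma,p$. For $p=2$, least-squares calls suffice.*

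*Proof.* Let $t_1$ be the least integer with $\gamma^{t_1}/(1-\gamma)\le\epsilon/4$. Let $T\ge2t_1$ be the least even integer with $2t_1m^{1/p}\zeta\le\epsilon/4$. Let $n$ be the least integer for which the failure probability in Lemma 3 is at most $\epsilon/2$. There are at most $T\delta^{-2}$ rounds, each of cost at most $n(T+1)+1$. This proves the cost bounds.

Both errors are always at most one, so it suffices to bound them by $\epsilon/2$ when (2) holds. First, $\mathbb EY_0\le m^{1/p}\zeta\le\epsilon/2$.

Next, the law of $s_t$ under $\hat\pi$ is at most $m^t$ times its law under uniform actions. Hence, for $t<t_1$,

$$\gamma^t\,\mathbb E^{\hat\pi}Y_t\le\gamma^t(m^{t+1}U_t)^{1/p}\le m^{1/p}\zeta.$$

The gap $\max_aQ^*(s_t,a)-Q^*(s_t,a_t)$ is at most one, and it is at most $2Y_t$ when $a_t$ is greedy for $q_t$. By the performance difference identity [33], $J^*-J(\hat\pi)$ is the expected discounted sum of these gaps under $\hat\pi$. It is therefore at most $2t_1m^{1/p}\zeta+\gamma^{t_1}/(1-\gamma)\le\epsilon/2$. $\square$

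## IV. FAILURE OF ALL DEGREE-$p$ LEARNERS WHEN $m\gamma^p>1$

We construct an MDP in which the reward is uncorrelated with every polynomial of degree at most $p$ in any single optimal Q-value along the episode. A regression routine then cannot distinguish $Q^*$ from decoys that are unrelated to the reward. The cancellation must be exact, because any nonzero correlation could be detected with $O(\ln M)$ samples.

### A. Locks with vanishing correlations

The following lemma is where the threshold enters. For an integer $i\ge1$, a number $\kappa>0$, and $y\in\mathbb R^L$ with $y_{L+1}:=0$, define

$$C_j(y)=\sum_{n=j+1}^{L}y_{n-j}^{\,i}\,\big(y_n-\kappa y_{n+1}^+\big),\qquad0\le j<L.$$

**Lemma 5.** *Suppose that $i$ is even or that $\kappa>1$. For all sufficiently large $L$, the only vector $b=(b_0,\dots,b_{L-1})$ satisfying*

$$\sum_jb_jC_j(y)\ge0\qquad\text{for all }y\in\mathbb R^L \tag{5}$$

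*is $b=0$.*

*Proof.* Let $b\ne0$ satisfy (5), and let $b_j$ be its first nonzero entry. If $j\ge1$, the choices $y=e_1\pm e_{j+1}$ give $\pm b_j\ge0$, which is impossible. Thus $b_0\ne0$.

The choices $y=\pm e_1$ give $(\pm1)^{i+1}b_0\ge0$. This is impossible for even $i$. For odd $i$, it allows us to normalize $b_0=1$. The choices $y=\pm e_1-e_{j+1}$ then give $|b_j|\le2$ for $j\ge1$.

Suppose that such a vector exists for infinitely many $L$. Along a subsequence, every entry converges. Denote the limits again by $b_j$, and put $\Lambda(z)=\sum_{j\ge0}b_jz^j$. This function is analytic in the unit disk, and $\Lambda(0)=1$.

Fix $z\in(0,1)$, take $y_n=z^{(L-n)/i}$ for $n\le L$, and set

$$A_j=\sum_{n=j+1}^Ly_{n-j}^{\,i}\,y_n=z^j\sum_{l=0}^{L-j-1}z^{l(i+1)/i},\qquad A_L=0.$$

Since $i$ is odd, $C_j(-y)=A_j$ and $C_j(y)=A_j-\kappa A_{j+1}$. With $S=(1-z^{(i+1)/i})^{-1}$, we have $0\le A_j\le Sz^j$, and $A_j\to Sz^j$ as $L\to\infty$. Dominated convergence in (5) gives

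$$\Lambda(z)\ge0\qquad\text{and}\qquad(1-\kappa z)\Lambda(z)\ge0.$$

Hence $\Lambda$ vanishes on the nonempty interval $(1/\kappa,1)$, and therefore everywhere. This contradicts $\Lambda(0)=1$. $\square$

Assume now that $m\gamma^p>1$. Choose $\eta,\rho\in(0,1)$ such that

$$\bar\gamma:=(1-\eta)\gamma\quad\text{and}\quad\beta:=\rho m\quad\text{satisfy}\quad\beta\bar\gamma^p>1.$$

Let $\varphi(x)=x^+$ for the max operator, and let $\varphi(x)=\ln((e^x+m-1)/m)$ for mellowmax. In both cases $\varphi(0)=0$ and $\varphi(\theta x)/\theta\to x^+$ as $\theta\to\infty$. As in [3], this common scaling limit lets us treat the operators together.

A *lock* is a vector $x\in\mathbb R^L$, with $x_{L+1}:=0$. The entry $x_n$ will be the value of the one action that advances from level $n$. The corresponding reward is

$$r_n(x)=x_n-\bar\gamma\varphi(x_{n+1}).$$

**Lemma 6.** *There exist $L$ and a finitely supported distribution $\mathcal D$ on $\mathbb R^L$, with $\mathcal D(e_1)>0$, such that*

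$$\mathbb E_{\mathcal D}\,r_n(x)=0\qquad(1\le n\le L), \tag{6}$$

$$\mathbb E_{\mathcal D}\sum_{n=j+1}^L\beta^{-n}x_{n-j}^{\,i}\,r_n(x)=0\qquad(1\le i\le p,\ 0\le j<L). \tag{7}$$

*Proof.* Put $\kappa_i=\bar\gamma\beta^{1/(i+1)}$. If $i\le p$ is odd, then $i+1\le p$, so $\kappa_i^{i+1}\ge\beta\bar\gamma^p>1$. We can therefore fix an $L$ for which Lemma 5 applies to every pair $(i,\kappa_i)$ with $1\le i\le p$.

Let $\mu_0(x)=(r_n(x))_n$. For $1\le i\le p$, let $\mu_i(x)\in\mathbb R^L$ collect the sums in (7). Write $\mu=(\mu_0,\dots,\mu_p)$. We claim that $0$ is an interior point of the convex hull of $\mu(\mathbb R^L)$.

If not, there is a nonzero vector $(b^0,\dots,b^p)$ with $\sum_i\langle b^i,\mu_i(x)\rangle\ge0$ for all $x$. Let $i$ be the largest index with $b^i\ne0$. Replace $x$ by $\theta x$, divide by $\theta^{i+1}$, and let $\theta\to\infty$. We obtain

$$\langle b^i,\mu_i^\infty(x)\rangle\ge0\qquad\text{for all }x,$$

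where $\mu_i^\infty$ is $\mu_i$ with $\varphi$ replaced by the positive part.

For $i=0$ this is impossible, because solving backward from $n=L$ shows that $\mu_0^\infty$ maps onto $\mathbb R^L$. For $i\ge1$, substitute $x_n=\beta^{n/(i+1)}y_n$. The $j$-th entry of $\mu_i^\infty(x)$ becomes $\beta^{-ij/(i+1)}C_j(y)$ with $\kappa=\kappa_i$, which contradicts Lemma 5. This proves the claim.

By the claim, a small negative multiple of $\mu(e_1)$ is a finite convex combination of points $\mu(x)$. Mixing this combination with a point mass at $e_1$ gives $\mathcal D$. $\square$

### B. Construction of the instances

Let $\lambda_0$ be the maximum of $|r_n(x)|/(\eta R)$ over all $n$ and all $x$ in the support of $\mathcal D$. Since $r_1(e_1)=1$, we have $\lambda_0>1$. For $h=h_{\max}$, put $\xi=1/\lambda_0$. For $h=h^\lambda_{\rm mm}$ with $\lambda\ge\lambda_0$, put $\xi=1/\lambda$. In either case, $h(\xi x\,e_a)=\xi\varphi(x)$ for every real $x$ and every action $a$.

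*Hidden types.* A type $\tau$ is "wait", "dead", or a triple $(x,n,w)$ consisting of a lock in the support of $\mathcal D$, a level $n\le L$, and an action $w$. The table defines the transitions, a mean reward $\bar r$, and a value $u$. In it, $w'$ is a fresh uniform action.

| Type and action $a$ | Next type $\tau'$ | $\bar r(\tau,a)$ | $u(\tau,a)$ |
|---|---|---|---|
| wait, any $a$ | wait with probability $\rho$; otherwise $(x,1,w')$ with $x\sim\mathcal D$ | $0$ | $v$ |
| $(x,n,w)$, $a=w$ | $(x,n+1,w')$, or dead if $n=L$ | $\xi r_n(x)$ | $\xi x_n$ |
| $(x,n,w)$, $a\ne w$ | dead | $0$ | $0$ |
| dead, any $a$ | dead | $0$ | $0$ |

Here $v=\bar\gamma(1-\rho)\,\xi\,\mathbb E_{\mathcal D}\varphi(x_1)/(1-\bar\gamma\rho)$. In each row,

$$u(\tau,a)=\bar r(\tau,a)+\bar\gamma\,\mathbb E\,h(u(\tau',\cdot)),\qquad|\bar r(\tau,a)|\le\eta R. \tag{8}$$

*Scenarios.* The randomness of this chain can be drawn in advance. A scenario is a tuple $\omega=(t_0,x,w_1,\dots,w_L)$ with independent components, where $x\sim\mathcal D$, the $w_n$ are uniform actions, and

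$$\Pr(t_0=t)=(1-\rho)\rho^{t+L-1}\qquad\text{for integers }t\ge1-L.$$

Set $a_t=1$ for $t<0$. The type $\tau_t$ at time $t\ge0$ is defined as follows, with $n=t-t_0+1$.

- It is wait if $t<t_0$.
- It is $(x,n,w_n)$ if $1\le n\le L$ and $(a_{t_0},\dots,a_{t-1})=(w_1,\dots,w_{n-1})$.
- It is dead otherwise.

Since $t_0$ is memoryless, these types follow the table under any non-anticipating choice of actions. We write $\tau_t=\tau(\omega,t,\mathbf a)$, where $\mathbf a$ lists the preceding $L$ actions.

**Lemma 7.** *Fix $T\ge0$ and actions $a_0,\dots,a_T$. For every $t\in\{0,\dots,T\}$, every action $a$, and every polynomial $\ell$ of degree at most $p$,*

$$\mathbb E_\omega\big[\ell(u(\tau_t,a))\,\bar r(\tau_T,a_T)\big]=0.$$

*Proof.* For $1\le n\le L$, let $E_n$ be the event that $t_0=T-n+1$ and $(w_1,\dots,w_n)=(a_{t_0},\dots,a_T)$. These events are disjoint and independent of $x$, and

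$$\Pr(E_n)=(1-\rho)\rho^{T+L}\beta^{-n}.$$

The reward $\bar r(\tau_T,a_T)$ equals $\xi r_n(x)$ on $E_n$ and vanishes outside $\bigcup_nE_n$.

Put $j=T-t$. On $E_n$, we have $u(\tau_t,a)=\xi x_{n-j}$ if $n>j$ and $a=a_t$. In all other cases, $u(\tau_t,a)$ is a constant on $E_n$, either $v$ or $0$. By (6), these cases contribute nothing, and neither does the constant term of $\ell$. What remains is a linear combination of the expressions in (7). $\square$

*The MDP.* Identify the finite set of types with a cyclic group $\mathbb Z_N$. There are two absorbing states, $+$ and $-$. Entering them gives reward $+R$ or $-R$, respectively, and all other rewards are zero. Every other state is a tuple

$$s=(\iota,t,\mathbf a,\sigma)\in\{1,\dots,M\}\times\{0,\dots,M\}\times\mathcal A^L\times\mathbb Z_N,$$

whose components are a *room*, a *clock*, the last $L$ actions, and a *symbol*. Given masks $K_{\iota,t}\in\mathbb Z_N$, the type of $s$ is $\sigma-K_{\iota,t}$.

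A reset chooses a uniform room, sets $t=0$ and $\mathbf a=\mathbf 1$, and draws the type from the law of $\tau_0$. From a state of type $\tau$, action $a$ leads to the absorbing state $\pm$ with probability

$$\tfrac12\big(\eta\pm\bar r(\tau,a)/R\big).$$

With the remaining probability $1-\eta$, the room is kept, the clock becomes $\min\{t+1,M\}$, the action list is shifted, and the type moves according to the table.

For every choice of masks, this is an MDP with $O(M^2)$ states. By (8), its fixed point $Q^*(s,a)$ equals $u(\tau,a)$ at states of type $\tau$, and it is zero at the absorbing states.

*The function class.* A *decoy* is obtained by drawing an independent scenario $\omega^\iota$ for each room and setting

$$f\big((\iota,t,\mathbf a,\sigma),a\big)=u\big(\tau(\omega^\iota,t,\mathbf a),a\big),$$

with $f=0$ at the absorbing states. The *random instance* has independent uniform masks and a uniform index $k^*$. We set $f_{k^*}=Q^*$ and let the other $f_k$ be independent decoys.

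### C. Lower bound and exact threshold

**Theorem 2.** *Suppose that $m\gamma^p>1$. Let $h=h_{\max}$, or let $h=h^\lambda_{\rm mm}$ with $\lambda\ge\lambda_0(m,\gamma,p)$. There are constants $c,\epsilon_0,M_0>0$, depending only on $m,\gamma,p,h$, with the following property. For every $M\ge M_0$ and every degree-$p$ learner of cost at most $M^c$, there is an instance with $M$ functions and $O(M^2)$ states on which the value error is at least $\epsilon_0$. When $h=h_{\max}$, the same statement holds for the policy error.*

*Proof.* It suffices to bound the errors on average over the random instance. Let $\mathcal D_{\min}$ be the smallest positive mass of $\mathcal D$, and put

$$\alpha=\frac{\rho^L\,\mathcal D_{\min}}{L\,m^L},\qquad c_0=\frac{\alpha^4}{160},\qquad c=\frac{c_0}4,\qquad B=\lfloor M^c\rfloor.$$

After the learner stops, we append a test episode. For the value error it consists of a reset only. For the policy error it consists of a reset and $M$ steps of $\hat\pi$.

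Draw the rooms of the first $B+1$ episodes in advance. They are distinct except with probability at most $B^2/M\le M^{-1/2}$, and we condition on this event. Each mask is then used in at most one observed state.

*Step 1: Two experiments.* In the real experiment $\mathbb P$, let $\omega_l$ be the scenario that generates the types in episode $l$.

In the null experiment $\mathbb P_0$, all $M$ functions are decoys, the symbols are independent and uniform, and each step leads to $+$ or $-$ with probability $\eta/2$ each. Rooms, clocks and action lists behave as before, and $k^*$ is an independent uniform index. Here $\omega_l$ denotes the scenario of the decoy $f_{k^*}$ in the room of episode $l$.

In both experiments, the values of $f_{k^*}$ at the non-absorbing states of episode $l$ are $u(\tau(\omega_l,t,\mathbf a),\cdot)$.

Call a look-up or a regression a *query*. In the *blind run*, regression ignores the index $k^*$, and a look-up of $k^*$ returns the zero function. Let $H_j$ be the event that the blind run makes a $j$-th query and that the correct answer to it is $k^*$. We couple the actual and blind runs by using the same randomness, so they agree until the first such query.

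Thus $\bigcup_jH_j$ is the event that the actual run receives the index $k^*$. Under $\mathbb P_0$, the actual run is independent of $k^*$ and receives at most $B$ indices. Hence

$$\mathbb P_0(H_j)\le B/M. \tag{9}$$

*Step 2: The blind run has the same law in both experiments.* Let $\mathcal T$ consist of $k^*$, the functions $f_k$ with $k\ne k^*$, the learner's random seed, and all observations of the blind run, including the test episode. Under $\mathbb P_0$, the $\omega_l$ are independent scenarios, and they are independent of $\mathcal T$.

Under $\mathbb P$, each observed symbol is uniform given the scenarios and the past, because its mask is fresh. The joint laws of $(\mathcal T,(\omega_l))$ in the two experiments therefore differ only through the terminal signs. The likelihood ratio is $\prod_l(1+Z_l)$, where

$$Z_l=\pm\frac{\bar r(\tau_T,a_T)}{\eta R}$$

if episode $l$ enters the state $\pm$ by its action at time $T$, and $Z_l=0$ if the episode is left unfinished.

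Lemma 7 with $\ell=1$ gives $\mathbb E_0[Z_l\mid\mathcal T]=0$. Consequently, $\mathcal T$ has the same law under $\mathbb P$ and $\mathbb P_0$. Given $\mathcal T$, the $\omega_l$ remain independent under $\mathbb P$, with densities $1+Z_l$.

*Step 3: No query finds $Q^*$.* Fix $\mathcal T$ and suppose that query $j$ is a regression. The loss of $f_{k^*}$ has the form $\sum_lg_l(\omega_l)$, where $g_l$ collects the terms at states of episode $l$. The other losses are fixed by $\mathcal T$, so $H_j$ says that this sum lies in a half-line. Lemma 7 gives $\mathbb E_0[g_lZ_l\mid\mathcal T]=0$.

Scenarios can have arbitrarily small probability, so we condition once more before using Lemma 2. Put $W_l=\star$ if episode $l$ terminates at some time $T$ and its scenario has $T-L<t_0\le T$. Otherwise put $W_l=\omega_l$. Since $Z_l$ vanishes unless $W_l=\star$,

$$\mathbb E_0[Z_l\mid\mathcal T,W_l]=0,\qquad\mathbb E_0[g_lZ_l\mid\mathcal T,W_l]=0.$$

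It follows that $(\mathcal T,W)$, with $W=(W_l)$, has the same law in both experiments. Given $(\mathcal T,W)$, the scenarios are independent in both, and each $g_l$ has the same mean in both.

Under $\mathbb P_0$, each conditioned scenario takes finitely many values, each with probability at least $\alpha$. Indeed, if $W_l\neq\star$ there is only one value. If $W_l=\star$, then $t_0$ takes $L$ values whose probabilities differ by a factor of at most $\rho^{-L}$, and the other components keep their original law. Lemma 2 now yields

$$\mathbb P(H_j\mid\mathcal T,W)\le2\,\mathbb P_0(H_j\mid\mathcal T,W)^{c_0}.$$

This also holds when query $j$ is a look-up or does not exist, since $\mathcal T$ then determines $H_j$. By Jensen's inequality, (9) and a union bound,

$$\mathbb P\Big(\bigcup_jH_j\Big)\le2B\,(B/M)^{c_0}\le2M^{-c_0/2}.$$

Put $\delta_M=M^{-1/2}+2M^{-c_0/2}$. For any statistic with values in an interval of length one, the mean in the unconditioned actual run is within $\delta_M$ of the mean in the blind run under $\mathbb P$.

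*Step 4: The errors.* The initial types $(e_1,1,1)$ and $(e_1,1,2)$ each have probability

$$\chi=(1-\rho)\rho^{L-1}\mathcal D(e_1)/m>0.$$

The value of action $1$ is $\xi$ at the first type and $0$ at the second. In the value test, $\hat Q(s_0,1)$ is determined by $\mathcal T$. The test episode is unfinished, so its scenario keeps its original law given $\mathcal T$. The blind run therefore satisfies

$$\mathbb E\min\{1,|\hat Q(s_0,1)-Q^*(s_0,1)|\}\ge\chi\xi.$$

The actual value error is thus at least $\chi\xi-\delta_M$.

For $h=h_{\max}$, every type has $\max_au(\tau,a)\ge0$, so $J^*\ge\chi\xi$. In the blind run, the discounted return of the policy test is determined by $\mathcal T$. Its mean is zero under $\mathbb P_0$, because the terminal sign is fair. By Step 2, its mean is also zero under $\mathbb P$. Rewards after $M$ steps contribute at most $\gamma^M$. The actual policy error is thus at least $\chi\xi-\delta_M-\gamma^M$.

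Both claims follow with $\epsilon_0=\chi\xi/2$ and $M_0$ sufficiently large. $\square$

The uniformly random policy has return zero on these instances, by Lemma 7. Step 4 therefore shows that, as $M$ grows, the learner gains nothing over random play.

Call a family of learners *efficient* if, for every $\epsilon\in(0,1)$, it attains error at most $\epsilon$ on all instances at a cost polynomial in $1/\epsilon$, $\ln M$ and $\ln|\mathcal S|$. The polynomial may depend arbitrarily on $m,\gamma,h$ and the degree.

**Corollary 1.** *Let $h=h_{\max}$, and consider either the value error or the policy error.*

1. *Efficient least-squares learners exist if and only if $m\gamma^2\le1$.*
2. *For $d\ge1$, efficient degree-$d$ learners exist if and only if $m\gamma^{2\lceil d/2\rceil}\le1$. The least such $d$ is given by (1).*

*For the value error, both statements also hold for $h^\lambda_{\rm mm}$ when $\lambda$ is sufficiently large in terms of $m$ and $\gamma$.*

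*Proof.* Put $p=2\lceil d/2\rceil$, so that $p-1\le d\le p$. Apply Theorem 1 if $m\gamma^p\le1$, and Theorem 2 otherwise. For least squares, take $p=2$. Only finitely many even $p$ satisfy $m\gamma^p>1$, so one lower bound on $\lambda$ serves for all of them. $\square$

For example, take two actions and $\gamma=0.99$, and fix a sufficiently small accuracy. Losses of degree $69$ require $O(1)$ calls and $O(\ln M)$ samples, whereas losses of degree $68$ require $M^{\Omega(1)}$ operations.

**Remark 2.** The phenomenon is specific to discounting. With a fixed finite horizon, backward least squares starts from an exact terminal value and amplifies regression errors by only a constant factor. A discounted problem has no such starting point, and its truncated Q-functions need not belong to $\mathcal F$.

**Remark 3.** Theorem 2 concerns the access described in Definition 1. It does not apply to algorithms that exploit the internal structure of a particular class, run regressions at unobserved states, or restart a simulator from visited states as in [34]. Nor does it cover other nonconvex routines, such as global Bellman residual minimization or classification over greedy policies. The constants $c$, $\epsilon_0$ and $\lambda_0$ come from compactness and separation arguments and are not explicit.

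## CONCLUSION

Under realizability alone, Q-learning with general function approximation can be reduced to least-squares regression exactly when $m\gamma^2\le1$. Above this threshold, no choice of targets, weights or exploration gives an efficient reduction, so a guarantee requires a further assumption or a stronger fitting routine. Among polynomial losses, the required degree is fixed by the least even $p$ with $m\gamma^p\le1$. The same thresholds govern the mellowmax and LSE variants at low temperature. Their exact thresholds at intermediate temperatures remain open.

## REFERENCES

[1] C. J. Watkins and P. Dayan, "Q-learning," *Machine Learning*, vol. 8, pp. 279–292, 1992.

[2] V. S. Borkar and S. P. Meyn, "The ODE method for convergence of stochastic approximation and reinforcement learning," *SIAM J. Control Optim.*, vol. 38, no. 2, pp. 447–469, 2000.

[3] D. Lee, "Unified ODE analysis of smooth Q-learning algorithms," arXiv:2404.14442, 2024. Revised with H. Na as "A smooth polynomial Lyapunov certificate for convergence of Q-learning and its smooth variants."

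[4] K. Asadi and M. L. Littman, "An alternative softmax operator for reinforcement learning," in *ICML*, 2017.

[5] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," in *ICML*, 1995.

[6] J. N. Tsitsiklis and B. Van Roy, "Feature-based methods for large scale dynamic programming," *Machine Learning*, vol. 22, pp. 59–94, 1996.

[7] P. Mehta and S. Meyn, "Optimistic training and convergence of Q-learning," arXiv:2602.06146, 2026.

[8] D. Ernst, P. Geurts, and L. Wehenkel, "Tree-based batch mode reinforcement learning," *J. Mach. Learn. Res.*, vol. 6, pp. 503–556, 2005.

[9] V. Mnih *et al.*, "Human-level control through deep reinforcement learning," *Nature*, vol. 518, pp. 529–533, 2015.

[10] R. Munos and C. Szepesvári, "Finite-time bounds for fitted value iteration," *J. Mach. Learn. Res.*, vol. 9, pp. 815–857, 2008.

[11] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," in *ICML*, 2020.

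[12] D. Simchi-Levi and Y. Xu, "Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability," *Math. Oper. Res.*, vol. 47, no. 3, 2022.

[13] F. S. Melo, S. P. Meyn, and M. I. Ribeiro, "An analysis of reinforcement learning with function approximation," in *ICML*, 2008.

[14] Z. Chen, S. Zhang, T. T. Doan, J.-P. Clarke, and S. T. Maguluri, "Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning," *Automatica*, vol. 146, 2022.

[15] L. van der Laan, V. Syrgkanis, and N. Kallus, "Model selection for off-policy evaluation via Bellman tournaments," arXiv:2610.35748, 2026.

[16] T. Xie and N. Jiang, "Batch value-function approximation with only realizability," in *ICML*, 2021.

[17] L. van der Laan and N. Kallus, "Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing," arXiv:2512.23927.

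[18] P. Amortila, N. Jiang, and T. Xie, "A variant of the Wang–Foster–Kakade lower bound for the discounted setting," arXiv:2011.01075, 2020.

[19] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu, "Offline reinforcement learning: Fundamental barriers for value function approximation," in *COLT*, 2022.

[20] C. Dann, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire, "On oracle-efficient PAC RL with rich observations," in *NeurIPS*, 2018.

[21] D. Kane, S. Liu, S. Lovett, and G. Mahajan, "Computational-statistical gap in reinforcement learning," in *COLT*, 2022.

[22] N. Golowich, A. Moitra, and D. Rohatgi, "Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning," in *FOCS*, 2024.

[23] D. Rohatgi and D. J. Foster, "Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning," in *COLT*, 2025.

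[24] R. Munos, "Performance bounds in $L_p$-norm for approximate value iteration," *SIAM J. Control Optim.*, vol. 46, no. 2, pp. 541–561, 2007.

[25] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," in *ICML*, 2018.

[26] P. Gopalan, M. P. Kim, M. Singhal, and S. Zhao, "Low-degree multicalibration," in *COLT*, 2022.

[27] L. van der Laan and N. Kallus, "Bellman calibration for $V$-learning in offline reinforcement learning," arXiv:2512.23694, 2025.

[28] S. Koenig and R. G. Simmons, "Complexity analysis of real-time reinforcement learning," in *AAAI*, 1993.

[29] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *FOCS*, 2017.

[30] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proc. Amer. Math. Soc.*, vol. 109, no. 2, pp. 517–522, 1990.

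[31] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, no. 3, pp. 768–793, 1984.

[32] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in *ICML*, 2013.

[33] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *ICML*, 2002.

[34] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, pp. 193–208, 2002.
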